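# The Case for Adaptive Data Mixing: Good Fixed Mixtures for Convex Losses Exist but Can Be Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalist model is often trained to minimize its largest excess loss over $k$ task specialists. One can search for a fixed task mixture before training, or change the mixture during training. We prove a computational separation between these approaches for the last iterate of gradient descent on smooth, Lipschitz, convex losses without weight decay. Some fixed mixture always attains the standard convergence rate on the worst-task objective. Finding one, however, is PPAD-complete, already for DPO with log-linear policies. For general losses in the class it takes $2^{\Omega(k)}$ training runs, with no complexity assumption. Both bounds are worst-case, and the hard instances have conflicting tasks. PPAD-completeness persists for any constant number of training stages of freely chosen lengths. In contrast, for small step sizes we find a schedule with $O(\log^2 N)$ stages using $\mathrm{poly}(N)$ gradient evaluations, where $N$ bounds the problem parameters. Every method limited to $\mathrm{poly}(N)$ evaluations needs $\Omega(\log\log N)$ stages on some instances.

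## 1 Introduction

Language models are aligned on several datasets at once, and the weights given to those datasets decide which skills the model acquires. The usual way to set the weights is to try many fixed mixtures and keep the best. AutoMixAlign (AMA; Corrado et al., 2025) instead moves weight during training toward the tasks on which the model most trails a specialist. Its authors argue that searching over mixtures is too expensive. They also report that freezing the weights at their time average, as in DoReMi (Xie et al., 2023), lowers performance.

Convergence theorems for adaptive methods do not establish this argument, because they leave open that a clever search could do equally well. We therefore ask: *Must an efficient method change its mixture during training, and if so, how often?*

Duality suggests that a fixed mixture should suffice for convex losses, and that concave maximization should find it. We show that for gradient descent the first conclusion is true and the second is false. Many models can nearly minimize a mixed loss while balancing the tasks very differently. Which one training returns depends on the mixture in a way that can encode an arbitrary fixed-point problem.

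Our results concern the last iterate of gradient descent on smooth, Lipschitz, convex losses, with no weight decay:

1. A fixed mixture always attains the usual rate for the worst-task excess loss (Theorem 3.1).
2. For small step sizes, a schedule with polylogarithmically many stages attains this rate up to a constant and can be found with polynomially many gradient evaluations (Theorem 3.2).
3. For every constant $r$, finding a good schedule with $r$ stages is PPAD-complete for log-linear DPO (Theorem 3.4).
4. With oracle access to general losses in the class, finding a good fixed mixture takes $2^{\Omega(k)}$ training runs in the worst case. Any method using polynomially many evaluations needs an unbounded number of stages (Theorem 3.5).

The last two are the main results. Their hard instances satisfy the assumptions of Theorem 3.2, so the separation compares the same optimizer on the same data with the same training budget.

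## 2 The Setup

Let $\Theta\subseteq\mathbb R^d$ be closed and convex with $0\in\Theta$. The task losses $L_1,\dots,L_k$ are convex and 1-Lipschitz on $\Theta$, with 1-Lipschitz gradients. Task $i$ has a baseline $b_i$, the loss of its specialist. Given a radius $R$, put
$$\mathcal E_i=L_i-b_i,\qquad F=\max_i\mathcal E_i,\qquad \mathrm{OPT}=\min\{F(\theta):\theta\in\Theta,\ \|\theta\|\le R\}.$$
For a mixture $\alpha$ in the simplex $\Delta^k$, write $L_\alpha=\sum_i\alpha_iL_i$ and $\mathcal E_\alpha=\sum_i\alpha_i\mathcal E_i$.

Our main example is DPO (Rafailov et al., 2023) with a log-linear policy. Here $\Theta=\mathbb R^d$, the point $\theta=0$ is the reference policy, and
$$L_i(\theta)=\frac1{|\mathcal D_i|}\sum_{\phi\in\mathcal D_i}\ln\big(1+e^{-\langle\theta,\phi\rangle}\big).$$
Each $\phi$ is the feature difference between a preferred and a rejected response, and $\|\phi\|\le1$. The DPO temperature is absorbed into the features.

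Training starts at $\theta_0=0$ and runs projected gradient descent,
$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\nabla L_{\alpha_t}(\theta_t)\big).$$
A *schedule* within budget $(\eta,T)$, where $\eta\le 1$, consists of at most $T$ pairs $(\alpha_t,\eta_t)$ with $0<\eta_t\le\eta$. It has *$r$ stages* if $\alpha_t$ changes at most $r-1$ times. A fixed mixture is a one-stage schedule. A schedule is *$\epsilon$-good* if its last iterate satisfies $F\le\mathrm{OPT}+\epsilon$.

A *tuner* is any algorithm that outputs a schedule. Tuners may simulate training, so they include online rules as well as ablation studies. One *oracle call* returns the values and gradients of all $k$ losses at a point of $\Theta$. A training run and its evaluation cost at most $T+1$ calls. We write $N$ for an upper bound on $k,d,T,R,1/\epsilon$ and $1/\eta$.

## 3 Staged Data Mixing

We first show that one stage suffices in principle. We then give an efficient tuner with few stages, and finally state the lower bounds. All proofs are in Appendix A.

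### 3.1 Existence of a Good Fixed Mixture

**Theorem 3.1.** *For every $\eta\le1$ and $T\ge1$, some fixed mixture, run for $T$ steps of size $\eta$, is $\frac{R^2}{2\eta T}$-good.*

The proof finds a mixture whose trained model does worst on every task in its support. It uses Brouwer's theorem and gives no efficient search procedure.

### 3.2 Staged Algorithm

For a compact convex $B\subseteq\Theta$, let $\mathrm{Solve}(B)$ return a point $q\in B$ and a mixture $\alpha$ with
$$F(q)\le\min_B\mathcal E_\alpha+\xi. \tag{1}$$
One can take the time-averaged weights of a worst-task-first run confined to $B$ (Lemma A.2). Algorithm 1 trusts these weights only while the model stays in $B$.

> **Algorithm 1: Staged Mixing**
>
> 1. Set $\ell=\lceil\log_2(4R/\epsilon)\rceil$, $\xi=\epsilon/(8\ell)$, $\theta=0$ and $D=R$.
> 2. Let $p_0$ be the point returned by $\mathrm{Solve}(\Theta\cap\mathrm{Ball}(0,R))$. Set $v=F(p_0)+\epsilon/4$.
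> 3. While $D>\epsilon/4$:
>    - Let $B=\Theta\cap\mathrm{Ball}(\theta,D/2)$ and $(q,\alpha)=\mathrm{Solve}(B)$.
>    - If $F(q)\le v+2\xi$, set $v\gets v+2\xi$ and $D\gets D/2$.
>    - Otherwise run one stage: train $\theta$ on $\alpha$ with step size $\eta$, stopping just before it would leave $B$. Then set $D\gets D\sqrt{1-1/(64\ell)}$.

**Theorem 3.2.** *Suppose $\epsilon\le R$, $\eta\le\min\{1,\epsilon/(512\ell)\}$ and $\eta T\ge2R^2/\epsilon$. Algorithm 1 produces an $\epsilon$-good schedule within budget $(\eta,T)$ with at most $128\ell^2$ stages. It makes $T+O(\ell^4R^2/\epsilon^2)$ oracle calls.*

The number of stages does not depend on $k$ or $d$.

### 3.3 Lower Bounds

**Definition 3.3.** The input to *$r$-Stage Mixing* consists of rational log-linear DPO datasets, rational $b_i,R,\epsilon,\eta$, and $T$ in unary, with $\eta\le 1$ and $\eta T\ge2R^2/\epsilon$. The output is an $\epsilon$-good $r$-stage schedule within budget $(\eta,T)$.

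By Theorem 3.1 a solution always exists. Completeness below refers to polynomial-time reductions between total search problems.

**Theorem 3.4.** *For every fixed $r\ge1$, $r$-Stage Mixing is PPAD-complete. For every fixed $c\ge1$, it remains hard on instances that satisfy the assumptions of Theorem 3.2, have $\eta T\ge k^cR^2/\epsilon$, and have $|b_i-\inf L_i|\le\epsilon/3$ for all $i$.*

Tuning dataset weights for this convex model is thus as hard as computing a Nash equilibrium. Exact specialists do not help: on these instances, a schedule that is $\epsilon/3$-good for the baselines $\inf L_i$ is $\epsilon$-good for the $b_i$.

**Theorem 3.5.** *There are constants $c,C>0$ such that the following holds for all large $m$ and all $1\le r\le\frac14\log_2m$. There is a family of instances of the setup in Section 2, with $k=2(2m+1)^r$ and $N\le m^{C4^r}$, that satisfy the assumptions of Theorem 3.2. Any randomized tuner that returns an $\epsilon$-good $r$-stage schedule within budget with probability at least $1/2$ on each of them makes at least $2^{cm}$ oracle calls in the worst case.*

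For $r=1$, all parameters are polynomial in $k$, so any search over fixed mixtures needs $2^{\Omega(k)}$ training runs. For $r=\lfloor\frac14\log_2m\rfloor$ we have $N\le m^{C\sqrt m}$, so $2^{cm}$ is superpolynomial in $N$. The worst-case number of stages needed by a tuner with $\mathrm{poly}(N)$ calls therefore lies between $\Omega(\log\log N)$ and $O(\log^2N)$.

The construction has a mechanical reading. Tasks come in pairs that pull one coordinate in opposite directions, and a good model has all these coordinates near zero. One coordinate starts far away. Pulling it back switches on friction in a block of $m$ other coordinates.

Hidden parameters record the forces $v$ applied to that block. Friction then holds the block at an offset proportional to $g(v)$, for a map $g$ of our choice. A coordinate can finish near zero only if its offset nearly vanishes or its force overcomes the friction. These are the equilibrium conditions for $g$. A tuner that misses them must repair the block in a later stage, and the repair disturbs a new block.

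## 4 Related Work

**Data Mixing.** Minimax reweighting was analyzed by Sagawa et al. (2020), and applied to excess losses by Xie et al. (2023) and Corrado et al. (2025). Zhang et al. (2024) give convergence rates for minimax excess risk. These minimax procedures update the weights at every step. Das et al. (2026) study update frequency in a bilevel formulation. Haghtalab et al. (2025) study rounds of adaptive sampling. The resource they limit is data, whereas our tuners may know every loss exactly.

**Fixed Weights in Multi-Task Learning.** Xin et al. (2022) find empirically that tuned fixed weights match specialized multi-task optimizers. Hu et al. (2023) show that fixed weights can miss parts of the Pareto front for linear networks. In our setting good weights exist, and the obstacle is finding them.

**Computational Hardness.** Larsen et al. (2024) prove hardness of derandomizing multi-distribution classifiers, and Zhang et al. (2026) prove APX-hardness for a combinatorial model of data selection. Chatziafratis et al. (2019) simulate computation with online gradient descent on a designed sequence of examples. We know of no earlier lower bound for tuning the mixture of convex gradient descent, or for the number of stages this requires.

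**Techniques.** The argument for Theorem 3.1 is the classical one for variational inequalities. Mansour et al. (2008) use a similar fixed point to combine specialists. Algorithm 1 is related to level methods (Lemaréchal et al., 1995), and its analysis to path-length bounds (Gupta et al., 2021). Our friction realizes the clipping in Robinson's (1992) normal map.

## 5 Conclusion

For convex gradient descent, a fixed mixture can always meet the standard worst-task guarantee, but in the worst case it cannot be found efficiently. Allowing a constant number of changes does not remove the difficulty. Allowing polylogarithmically many does.

## 6 Limitations

**The instances are worst-case.** They are built for the reduction, and we report no experiments. Their tasks conflict. This matters: if all $\mathcal E_i\ge0$ and $\mathrm{OPT}=0$, the uniform mixture is already $kR^2/(2\eta T)$-good.

**The training procedure is fixed.** We treat the last iterate of gradient descent with a capped step size. We do not treat Adam, iterate averaging or AMA's per-example clipping. If one adds weight decay and trains to convergence, duality turns the search for fixed weights into a concave problem.

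**The stage bounds do not match.** We leave open the gap between $\log\log N$ and $\log^2N$.

## Impact Statement

This work is theoretical. It may inform how computation is divided between mixture search and training.

## References

- Y. Babichenko. 2016. Query complexity of approximate Nash equilibria. *J. ACM*.
- A. Beck and M. Teboulle. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- H. Brezis. 1973. *Opérateurs maximaux monotones.* North-Holland.
- V. Chatziafratis, T. Roughgarden and J. Wang. 2019. On the computational power of online gradient descent. *COLT*.
- N. Corrado et al. 2025. AutoMixAlign. arXiv:2506.00569.
- R. Das, N. Patel, M. Razaviyayn and V. Mirrokni. 2026. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.
- K. Etessami and M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*
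- C. Gupta, S. Balakrishnan and A. Ramdas. 2021. Path length bounds for gradient descent and flow. *JMLR*.
- N. Haghtalab, O. Montasser and M. Qiao. 2025. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.
- M. Hirsch, C. Papadimitriou and S. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- Y. Hu et al. 2023. Revisiting scalarization in multi-task learning. *NeurIPS*.
- K. G. Larsen, O. Montasser and N. Zhivotovskiy. 2024. Derandomizing multi-distribution learning. *NeurIPS*.
- C. Lemaréchal, A. Nemirovskii and Y. Nesterov. 1995. New variants of bundle methods. *Math. Program.*
- Y. Mansour, M. Mohri and A. Rostamizadeh. 2008. Domain adaptation with multiple sources. *NIPS*.
- C. Papadimitriou and B. Peng. 2021. Public goods games in directed networks. *EC*.
- R. Rafailov et al. 2023. Direct preference optimization. *NeurIPS*.
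- S. Robinson. 1992. Normal maps induced by linear transformations. *Math. Oper. Res.*
- S. Sagawa et al. 2020. Distributionally robust neural networks for group shifts. *ICLR*.
- S. M. Xie et al. 2023. DoReMi. *NeurIPS*.
- D. Xin et al. 2022. Do current multi-task optimization methods in deep learning even help? *NeurIPS*.
- Lijun Zhang et al. 2024. Efficient stochastic approximation of minimax excess risk optimization. *ICML*.
- Luyang Zhang, J. Wang and B. Li. 2026. Pick the mixture, not the samples. arXiv:2610.14028.
- M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A Theory

For $g:\mathbb R^m\to\mathbb R^m$, call $v\in[-1,1]^m$ a *$\zeta$-equilibrium* of $g$ if for every $i$,
$$g_i(v)>\zeta\ \Rightarrow\ v_i\le-1+\zeta,\qquad g_i(v)<-\zeta\ \Rightarrow\ v_i\ge1-\zeta.$$
We write $t_+=\max\{t,0\}$, and $\mathrm{clip}$ for coordinatewise projection onto $[-1,1]$.

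### A.1 Lemmas

**Lemma A.1** (Beck and Teboulle, 2009, Lemma 2.3). *If $\theta^+$ is one training step from $\theta$ with mixture $\alpha$ and step size $\eta\le1$, then for all $p\in\Theta$,*
$$2\eta\big(\mathcal E_\alpha(\theta^+)-\mathcal E_\alpha(p)\big)\le\|\theta-p\|^2-\|\theta^+-p\|^2.$$

**Lemma A.2.** *If $B$ has diameter at most $2R$, then (1) can be achieved with $n=\lceil4R^2/\xi^2\rceil$ oracle calls.*

*Proof.* Run online gradient descent on $B$ with step size $2R/\sqrt n$. At iterate $q_t$, feed it a loss $\mathcal E_{i_t}$ with $\mathcal E_{i_t}(q_t)=F(q_t)$. Let $\alpha$ be the empirical distribution of the $i_t$. The regret bound (Zinkevich, 2003) gives $\frac1n\sum_tF(q_t)\le\min_B\mathcal E_\alpha+2R/\sqrt n$. Return $\alpha$ and the best $q_t$. ∎

**Lemma A.3** (Papadimitriou and Peng, 2021, Theorem 4.7). *For some constant $\zeta>0$ the following is PPAD-hard. Given a directed graph on $[m]$ and $t\in(0,1)$, find $s\in[0,1]^m$ such that $s_i\le\zeta$ whenever $\sum_{j\to i}s_j>t+\zeta$, and $s_i\ge1-\zeta$ whenever $\sum_{j\to i}s_j<t-\zeta$.*

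**Lemma A.4** (Babichenko, 2016, extending Hirsch et al., 1989). *There are constants $\lambda_0,\epsilon_0,c_0>0$ such that the following holds for large $m$. Suppose a randomized algorithm finds $v$ with $\|\Psi(v)-v\|_\infty\le\epsilon_0$, with probability at least $1/2$, for every $\Psi:[-1,1]^m\to[-1,1]^m$ that is $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$. Then it makes at least $2^{c_0m}$ queries to $\Psi$ in the worst case.*

### A.2 Proof of Theorem 3.1

Let $e(\alpha)=(\mathcal E_i(\theta_T))_{i\le k}$ when training uses the fixed mixture $\alpha$. By Lemma A.1 with $p=\theta_t$, the sequence $\mathcal E_\alpha(\theta_t)$ is nonincreasing. Summing the lemma with $p$ a point attaining OPT gives
$$\langle\alpha,e(\alpha)\rangle\le\mathrm{OPT}+\frac{R^2}{2\eta T}. \tag{2}$$
The map $\alpha\mapsto\alpha^+=\Pi_{\Delta^k}(\alpha+e(\alpha))$ is continuous, so it has a fixed point. For any $\alpha$, the projection inequality $\langle\alpha+e(\alpha)-\alpha^+,\alpha'-\alpha^+\rangle\le0$, applied to the vertices $\alpha'$, gives
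$$\max_ie_i(\alpha)\le\langle\alpha,e(\alpha)\rangle+(2+\|e(\alpha)\|)\,\|\alpha-\alpha^+\|. \tag{3}$$
At the fixed point, (2) and (3) prove the theorem. ∎

### A.3 Proof of Theorem 3.2

We maintain the invariant that some $p\in\Theta$ has $F(p)\le v$ and $\|\theta-p\|\le D$. Initially $p=p_0$ works. After the first branch, $p=q$ works.

**Step 1: Training time.** In the second branch, (1) gives $\mathcal E_\alpha>v+\xi$ on $B$. Also $\mathcal E_\alpha(p_0)\le v-\epsilon/4$. By Lemma A.1, every step taken lowers $\|\theta-p_0\|^2$ by at least $\eta\epsilon/2$. Hence every stage ends, and there are at most $2R^2/(\eta\epsilon)\le T$ steps in total.

**Step 2: Progress in one stage.** Relabel the iterates of the stage as $\theta_0,\dots,\theta_n$, and put $a_t=\mathcal E_\alpha(\theta_t)-v$. The invariant gives $a_0\le D$, and $a_n>\xi$. Lemma A.1 gives $\|\theta_{t+1}-\theta_t\|^2\le2\eta(a_t-a_{t+1})$.

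Steps have length at most $\eta\le D/(128\ell)$, and the next step would leave $B$. So $\|\theta_n-\theta_0\|\ge D/4$. By Cauchy–Schwarz,
$$\frac{D^2}{16}\le\Big(2\eta\sum_{t<n}a_t\Big)\sum_{t<n}\frac{a_t-a_{t+1}}{a_t}\le\Big(2\eta\sum_{t<n}a_t\Big)\ln\frac D\xi\le 2\ell\cdot2\eta\sum_{t<n}a_t.$$
Since $2\eta a_0\le D^2/(64\ell)$, we obtain $2\eta\sum_{t=1}^na_t\ge D^2/(64\ell)$. Now sum Lemma A.1 at $p$, using $\mathcal E_\alpha(p)\le v$:
$$\|\theta_n-p\|^2\le D^2\Big(1-\frac1{64\ell}\Big).$$
The invariant is preserved.

**Step 3: Counting.** The first branch occurs at most $\ell$ times. The second occurs at most $1+128\ell\ln(4R/\epsilon)\le128\ell^2$ times. At the end,
$$F(\theta)\le v+D\le\mathrm{OPT}+\xi+\epsilon/4+2\ell\xi+\epsilon/4\le\mathrm{OPT}+\epsilon.$$
Lemma A.2 gives the number of oracle calls. ∎

### A.4 The Reduction

Both lower bounds follow from one statement.

**Proposition A.5.** *Let $r\ge1$, $K\ge2$, $\Lambda\ge1$ and $\zeta\in(0,1)$. Let $g:\mathbb R^m\to\mathbb R^m$ be $C^2$, with $|g_i|$, $\|\nabla g_i\|_1$ and $\|\nabla^2g_i\|_{\rm op}$ at most $\Lambda$ on $[-6,6]^m$. There is an instance with $k=2(2m+1)^r$ tasks and $N\le(2mrK\Lambda/\zeta)^{O(4^r)}$ such that:*

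1. *It satisfies the assumptions of Theorem 3.2, $\eta T\ge KR^2/\epsilon$, and $|b_i-\inf L_i|\le\epsilon/3$.*
2. *From any $\epsilon$-good $r$-stage schedule within budget one can compute at most $2r$ points, one of which is a $\zeta$-equilibrium of $g$.*
3. *The construction for general $g$ uses $g$ only inside the losses. An oracle call needs $g$ and its Jacobian at no more than $k$ points.*
4. *For affine $g$, the instance can instead be taken to be log-linear DPO. For rational data it is computable in time polynomial in $N$ and the input length.*

*Proof.* Call a quantity *moderate* if it is at most $(2mrK\Lambda/\zeta)^{O(4^r)}$. Steps 1 and 2 analyze an idealized flow. Steps 3–6 realize that flow by training.

**Step 1: The idealized flow.** Let $\gamma$ be the largest integer power of 4 that is at most $\zeta/(100\Lambda)$, and put
$$\delta=\frac{\gamma}{64m\Lambda},\qquad W=\frac{\delta\gamma}{r+9}.$$
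Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Let $\chi$ be 1-periodic with $\chi(c)=\sigma(4c-2)\,\sigma(4-4c)$ on $[0,1]$. Then $\chi$ is $C^2$, takes values in $[0,1]$, vanishes on $[0,\frac12]$ and has mean $\frac14$. Also $|\chi'|\le8$ and $|\chi''|\le96$.

We build a tree whose root has level 0. For $l=1,\dots,r$, give every node of level less than $l$ two *blocks* of $m$ new children of level $l$. One block has offset $\beta=0$ and the other has $\beta=\frac12$. There are $(2m+1)^r$ nodes. We identify each block with $[m]$.

Each node $j$ has a speed $a_j$, and the root has speed 1. Let $A_l$ be the largest speed at levels up to $l$. Recursively, let $\omega_l$ be the least power of 4 that is at least $2A_{l-1}/(W\gamma^2)$. Let $\kappa_l$ be the largest power of 4 that is at most $W/(500m^2r\omega_l^2)$. For a level-$l$ child $i$ of $j$, set
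$$\kappa(i)=\kappa_l,\qquad a_i=\frac{a_j\omega_l}{\kappa_l\gamma^2}.$$
Then $A_l\le A_{l-1}^4(2mr\Lambda/\zeta)^{O(1)}$, so $A_r$ is moderate.

Each node $j$ has a *position* $x_j$, and each non-root node $i$ has a *memory* $y_i$. Let
$$Q=\{\|x\|_\infty\le2,\ \|y\|_\infty\le6\},\qquad Q_0=\{\|x\|_\infty\le1,\ \|y\|_\infty\le5\}.$$
For $i$ in a level-$l$ block $C$ with parent $j=p(i)$ and offset $\beta$, define
$$c_i=\omega_lx_j+\beta,\qquad G_i=\tfrac1{16}\chi(c_i)\,y_i+\delta g_i(y_C),\qquad q_i=50m\omega_l^2x_j^2+\tfrac1{128m}\|y_C\|^2.$$
In the DPO construction, where $g$ is affine, replace the last term of $q_i$ by $y_i^2/128$. This leaves $\sum_{i\in C}q_i$ unchanged. Put
$$J_i=|x_i-G_i|+q_i,\qquad f_j=\sum_{i:\,p(i)=j}\kappa(i)J_i.$$

On $Q$, the second derivative of $G_i$ in a direction $(s,v)$ of the variables $(x_j,y_C)$ has absolute value at most
$$36\omega_l^2s^2+\omega_l|s||v_i|+\delta\Lambda\|v\|^2\le100m\omega_l^2s^2+\frac{v_i^2}{256m}+\frac{\|v\|^2}{256m}.$$
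The $\|v\|^2$ terms are absent for affine $g$. Hence $q_i\pm G_i$, $J_i$ and $f_j$ are convex on $Q$.

Both $J_i$ and its slope in $x_j$ are at most $250m\omega_l^2$ in absolute value on $Q$. A node has at most $2mr$ children. So on $Q$,
$$|G_i|\le\tfrac12,\qquad0\le f_j\le W,\qquad|\partial f_j/\partial x_j|\le\gamma,\qquad\sum_{i:\,p(i)=j}\kappa(i)\le\gamma. \tag{4}$$

For a vector of *forces* $u$, one per node, with $\|u\|_1\le1$, define on $Q$ the convex function
$$\Phi_u=2+\sum_j\Big[-u_jx_j+|u_j|(f_j-W)+2(|x_j|-1)_+\Big].$$
We use Euclidean coordinates $\vartheta$ given by
$$x_j=\mathbf 1[j\text{ is the root}]+\sqrt{a_j}\,\vartheta^x_j,\qquad y_i=\sqrt{64\gamma^3a_i}\,\vartheta^y_i.$$
The *ideal flow* is $\dot\vartheta\in-\partial\Phi_u(\vartheta)$, with $\Phi_u=\infty$ outside $Q$. It has a Lipschitz solution from any point of $Q_0$ (Brezis, 1973). In the interior of $Q$, the chain rule and (4) give, almost everywhere,
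$$\dot x_j=a_j\big(u_j(1+e_j)-\kappa(j)|u_{p(j)}|\,w_j-\nu_j\big), \tag{5}$$
$$\dot y_i=\gamma^3a_i\kappa(i)|u_{p(i)}|\,\big(4\chi(c_i)w_i-y_i+e_i'\big). \tag{6}$$
Here $w_j$ is a subgradient of $|\cdot|$ at $x_j-G_j$, and $\nu_j$ is a subgradient of $2(|\cdot|-1)_+$ at $x_j$. The errors satisfy $|e_j|\le\gamma$ and $|e_i'|\le64\delta m\Lambda=\gamma$. The root has no $w$ term.

The velocity points inward whenever $|x_j|>1$ or $|y_i|>5$. The flow therefore stays in $Q_0$.

**Step 2: One stage advances at most one level.**

*Claim. Let $1\le l\le r$ and $0<E\le\delta\gamma$. Run the flow with a fixed $u$ for any finite time. Start from any point of $Q_0$ at which some node of level less than $l$ has $|x|\ge E+W$. Let $j$ maximize $|u_j|$ among nodes of level less than $l$. Then one of the following holds:*

- *(i) Some node of level at most $l$ ends with $|x|\ge E$.*
- *(ii) $u_j\neq0$, and $\mathrm{clip}\big(u_C/(\kappa_l|u_j|)\big)$ is a $\zeta$-equilibrium for one of the two level-$l$ blocks $C$ of $j$.*

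Suppose (i) fails, and let $U=|u_j|$.

*The parent acts as a clock.* By (5), nodes of level less than $l$ move at speed at most $2A_{l-1}U$. (At almost every time with $|x|=1$, the speed is zero.) One of them moves by more than $W$. So $U>0$, and the stage lasts at least $W/(2A_{l-1}U)$.

The parent of $j$, if there is one, has force at most $U$ in absolute value. By (5), $x_j$ moves strictly in the direction $s=\mathrm{sign}(u_j)$ until it reaches $s$, and then it stays there. It cannot end there, since (i) fails. Thus $\nu_j=0$ almost everywhere.

Choose a level-$l$ block $C$ of $j$ whose clock $c=\omega_lx_j+\beta$ has $\chi(c)=0$ at the end of the stage. One of the two offsets achieves this. Multiply time by $\omega_la_jU$, so that the stage becomes $[0,\tau]$ with $\tau\ge\gamma^{-2}$. For $i\in C$, put $v_i=u_i/(\kappa_lU)$ and $\hat v_i=\mathrm{clip}(v_i)$. Equations (5) and (6) become
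$$|sc'-1|\le2\gamma,\qquad x_i'=\gamma^{-2}\big(v_i(1+e_i)-w_i-\tilde\nu_i\big),\qquad y_i'=\gamma\big(4\chi(c)w_i-y_i+e_i'\big),$$
where $\tilde\nu_i$ is a positive multiple of $\nu_i$. In particular $|G_i'|\le3\le1/\gamma$.

*Friction reports the clipped force.* Let $D_i=x_i-G_i$, so $|D_i|\le2$. Suppose $v_i\ge-1+3\gamma$. Wherever $D_i<0$, we have $w_i=-1$, $\tilde\nu_i\le0$ and $v_i(1+e_i)\ge-1+2\gamma$. Hence $D_i'\ge1/\gamma$ there, and so $D_i\ge0$ throughout $[1,\tau]$. With the symmetric argument, on $[1,\tau]$ we have
$$D_i<0\ \Rightarrow\ v_i<-1+3\gamma,\qquad D_i>0\ \Rightarrow\ v_i>1-3\gamma. \tag{7}$$
Thus $|w_i-\hat v_i|\le3\gamma$ whenever $D_i\ne0$.

At almost every time with $D_i=0$, we have $D_i'=0$ and $\tilde\nu_i=0$. This gives $|v_i(1+e_i)-w_i|\le\gamma$, hence $|v_i|\le2$ and $|v_i-w_i|\le3\gamma$. So $|w_i-\hat v_i|\le3\gamma$ almost everywhere on $[1,\tau]$.

*The memory converges to the clipped force.* Let $X(c)=\int_0^c(4\chi-1)$, which is periodic with $|X|\le1$. Put $Y=y_i-\hat v_i-\gamma s\hat v_iX(c)$. Differentiating,
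$$Y'+\gamma Y=\gamma\Big[4\chi(c)(w_i-\hat v_i)+e_i'-\gamma s\hat v_iX(c)-\hat v_i(4\chi(c)-1)(sc'-1)\Big].$$
On $[1,\tau]$ the bracket is at most $12\gamma+\gamma+\gamma+6\gamma=20\gamma$ in absolute value. Since $|Y(1)|\le7$ and $\gamma\le1/100$,
$$|Y(\tau)|\le7e^{-\gamma(\tau-1)}+20\gamma\le21\gamma.$$
Hence $\|y_C(\tau)-\hat v\|_\infty\le22\gamma$, whatever the memory held at the start.

*The clipped force is an equilibrium.* At time $\tau$ we have $G_i=\delta g_i(y_C)$. If $g_i(\hat v)>\zeta\ge100\gamma\Lambda$, then
$$G_i>78\,\delta\gamma\Lambda>E>x_i.$$
By (7), $\hat v_i\le-1+3\gamma\le-1+\zeta$. The other sign is symmetric. This proves the Claim.

At $\vartheta=0$ the root has $x=1\ge(r+9)W$. Apply the Claim to stage $l$ with $E=(r+9-l)W$. We conclude:

> **(★)** If an ideal flow from $\vartheta=0$ with at most $r$ stages ends with $\|x\|_\infty<9W$, then alternative (ii) holds in one of its stages.

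**Step 3: Tasks that produce $\Phi_u$.** A mixed loss is linear in the weights, while $\Phi_u$ involves $|u_j|$. We obtain this dependence by minimizing over extra variables: $h_j$ for each node and $z_i$ for each non-root node. Consider the constraint functions
$$\text{(a) }\pm x_j-1,\qquad\text{(b) }-z_i,$$
$$\text{(c) }\pm(h_j-x_j)+\sum_{i:\,p(i)=j}\kappa(i)z_i-W,\qquad\text{(d) }\pm(x_i-G_i)+q_i-z_i.$$
They are convex for $(x,y)\in Q$. Let $P$ be twice the sum of their positive parts. Each node has two tasks,
$$H_{j,\pm}=(2\mp h_j)_++P.$$
A mixture $\alpha$ defines forces $u_j=\alpha_{j,+}-\alpha_{j,-}$. The *lift* of $(x,y)\in Q_0$ sets
$$z_i=J_i,\qquad h_j=x_j+\mathrm{sign}(u_j)(W-f_j),$$
with $\mathrm{sign}(0)=0$. At the lift, $P=0$ and $H_\alpha=\Phi_u$.

Conversely, $H_\alpha\ge\Phi_u$ whenever $(x,y)\in Q$. To see this, let $V_j$ and $V_i'$ be the largest positive parts of constraints (c) and (d) at the respective nodes. Then
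$$|h_j-x_j|\le W-f_j+V_j+\sum_{i:\,p(i)=j}\kappa(i)V_i'.$$
Substitute this into $H_\alpha\ge2-\sum_ju_jx_j-\sum_j|u_j||h_j-x_j|+P$. The penalties for (c) and (d) absorb the $V$ terms. Those for (a) supply the last term of $\Phi_u$.

Constraints (a)–(c) alone give $|h_j|\le1+W+P$ and $|x_j|\le|h_j|+W+P$. Therefore
$$H_{j,\pm}\ge1-W,\qquad\max_\pm H_{j,\pm}\ge2+|x_j|-W.$$
For upper bounds, take lifts with $u=0$. The lift $\theta^*$ of $x=y=0$ has all losses equal to 2. The lift of the point whose only nonzero coordinate is $x_j=\pm1$ has $H_{j,\pm}=1$.

**Step 4: Smooth losses and DPO losses.** Fix $\xi\in(0,W/2]$ with $1/\xi$ moderate. We construct smooth convex losses $L_{j,\pm}$ satisfying
$$L_\alpha\ge\Phi_u-\xi\ \text{ when }(x,y)\in Q,\qquad L_\alpha\le\Phi_u+\xi\ \text{ at the lifts for }u, \tag{8}$$
$$|\inf L_{j,\pm}-1|\le W+\xi,\qquad L_{j,\pm}(\theta^*)\le2+\xi,\qquad\max_\pm L_{j,\pm}\ge2+|x_j|-W-\xi. \tag{9}$$

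*General $g$.* Let $\Theta$ be the set where $(x,y)\in Q$. Replace each $t_+$ in $H_{j,\pm}$ by $\lambda^{-1}\ln(1+e^{\lambda t})$. This function is convex and increasing, and it exceeds $t_+$ by at most $1/\lambda$. A moderate integer $\lambda$ gives (8) and (9).

*Affine $g$.* Let $\Theta$ be the whole space. Each constraint (d) is an affine function plus a function of just $(x_j,y_i)$, which is convex on $[-2,2]\times[-6,6]$. Replace the constraint by its tangent planes at a grid of points in that rectangle, each plane being a separate constraint. A grid of moderate size makes their maximum approximate it from below within $\xi/4$ on $Q$. This lowers the bound $H_\alpha\ge\Phi_u$ by at most $\xi/4$ and preserves the other conclusions of Step 3. Smooth as above, with total error at most $\xi/4$.

Each loss is now a sum of logistic functions of affine forms in $(\vartheta,h,z)$. DPO requires linear forms, so multiply every constant term by a new variable $o$. The losses are $M$-Lipschitz in $o$ for a moderate $M$. To hold $o$ near 1, add $n\rho(o)$ to each loss, where
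$$\rho(o)=2\ln(1+e^{-to})+\ln(1+e^{to})-\ln\tfrac{27}4$$
and $t\in[\frac12,1]$ is rational. This function vanishes at $o^*=(\ln2)/t$. For an absolute constant $c>0$, it satisfies $\rho(o)\ge c\min\{|o-o^*|,|o-o^*|^2\}$.

Choose $t$ with $M|o^*-1|\le\xi/4$, and a moderate integer $n$ with $nc\ge\max\{M,M^2/\xi\}$. Then $n\rho(o)-M|o-o^*|\ge-\xi/4$ for all $o$. So each new loss is everywhere at least the old loss minus $\xi/2$. At $o=o^*$ it is at most the old loss plus $\xi/4$. Setting $o=o^*$ in every lift gives (8) and (9).

Finally, $\lambda(L_{j,\pm}+n\ln\frac{27}4)$ is a sum of terms $\ln(1+e^{-\langle\theta,\phi\rangle})$ with rational $\phi$ and positive integer multiplicities. The total multiplicity is moderate and is the same for every task. Up to one common scaling and shift, these are DPO losses.

**Step 5: Training follows the ideal flow.** We postpone normalizing the losses to Step 6. Take as the parameter
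$$\theta=(\vartheta,\ h/B,\ z/B,\ o/B),$$
omitting $o$ for general $g$. Let $\mu\le1$ have moderate inverse. A moderate integer $B$ makes the extra coordinates of every lift at most $\mu$ in norm and $\mu$-Lipschitz in $\vartheta$. In particular $\|\theta^*\|\le2$. Set
$$R=2,\qquad\epsilon=6W,\qquad S=KR^2/\epsilon,\qquad\eta=S/T.$$
Let $V$ bound the speed of every ideal flow in the coordinates $\vartheta$. It is moderate and does not depend on $\xi$ or $\mu$. Let $\Gamma\ge V$ be a moderate bound on the gradients of the losses.

Take an $r$-stage schedule within budget, and let step $t$ last for time $\eta_t$. During that step, let $\theta(s)$ move from $\theta_t$ with velocity $-\nabla L_\alpha(\theta_t)$. Let $\bar\vartheta(s)$ be the ideal flow with the same forces and durations, and let $\bar\theta(s)$ be its lift. Put
$$\Delta=\theta-\bar\theta,\qquad\varrho=W/(2\sqrt{A_r}).$$
While $\|\Delta\|\le\varrho$, every position and memory is within $W/2$ of its ideal value. Thus $(x,y)\in Q$, no projection acts, and $\theta(s)$ interpolates the iterates.

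Let $v=(\dot{\bar\vartheta},0)$. Since $-\dot{\bar\vartheta}\in\partial\Phi_u(\bar\vartheta)$, the two bounds in (8) give
$$L_\alpha(\theta_t)\ge L_\alpha(\bar\theta)-\langle v,\theta_t-\bar\theta\rangle-2\xi.$$
Convexity of $L_\alpha$ then gives $\langle\nabla L_\alpha(\theta_t)+v,\ \theta_t-\bar\theta\rangle\ge-2\xi$. We also have $\|\theta(s)-\theta_t\|\le\eta\Gamma$ and $\|\dot{\bar\theta}-v\|\le\mu V$. So almost everywhere,
$$\tfrac12\tfrac{d}{ds}\|\Delta\|^2\le2\xi+2\eta\Gamma^2+\mu V.$$
Initially $\|\Delta\|\le\mu$. At a change of stage the lift jumps by at most $2\mu$, which raises $\|\Delta\|^2$ by at most $8\mu$. Up to and including the first time at which $\|\Delta\|\ge\varrho$, we therefore have
$$\|\Delta\|^2\le8r\mu+2S\big(2\xi+2\eta\Gamma^2+\mu V\big).$$
Choose $\xi$, then $\mu$, then $T$, so that the right side is below $\varrho^2$. This is possible with $1/\xi$, $1/\mu$ and $T$ moderate. Then no such time exists, and every final position is within $W/2$ of its ideal value.

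**Step 6: Decoding and normalization.** Give every task the baseline 1. By (9), it is within $3W/2<\epsilon/3$ of that task's infimum.

An $\epsilon$-good schedule ends with all losses at most $2+\xi+6W$, by comparison with $\theta^*$. By (9), its positions satisfy $|x_j|\le7W+2\xi\le8W$. The ideal flow thus ends with $\|x\|_\infty<9W$. By (★), one of the at most $2r$ points named in alternative (ii) is a $\zeta$-equilibrium. These points are computed from the mixtures alone.

To normalize, replace each loss $L(\theta)$ by $c_1L(\theta/c_2)$. For DPO, $c_1\le1$ is the scaling from Step 4, and a moderate $c_2\ge1$ puts all features in the unit ball. For general $g$, take $c_1=1$ and a moderate $c_2$ that makes the losses and their gradients 1-Lipschitz. This change multiplies $R$, $\epsilon$ and $\eta$ by $c_2$, $c_1$ and $c_2^2/c_1$ respectively. It preserves the trajectories and the ratio $\eta T\epsilon/R^2$.

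Scale and shift the common baseline along with the losses, and round it finely to a rational number. Its value does not affect which schedules are good. Since $T$ was chosen last, a further moderate increase makes $\eta$ small enough for Theorem 3.2.

Finally, an oracle call evaluates $g$ and its Jacobian once per block, and there are fewer than $k$ blocks. ∎

### A.5 Proof of Theorem 3.4

**Step 1: Hardness.** Given an instance of Lemma A.3, let
$$g_i(v)=\sum_{j\to i}\frac{1+v_j}2-t.$$
This map is affine and satisfies the assumptions of Proposition A.5 with $\Lambda=5m$. If $v$ is a $\zeta$-equilibrium, then $s=(1+v)/2$ solves the instance. Apply the proposition with $K=k^c$. For fixed $r$ and $c$, the reduction runs in polynomial time.

**Step 2: Membership.** Consider the map $\alpha\mapsto\alpha^+$ from Appendix A.2. Since $T$ is given in unary, this map can be evaluated to any polynomial number of bits in polynomial time. Its Lipschitz constant and the bound on $\|e(\alpha)\|$ have polynomial bit length.

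Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010, applied to a piecewise-linear interpolation of rounded values). By (2) and (3), a fixed point of accuracy $\epsilon/(4+2\sup_\alpha\|e(\alpha)\|)$ is an $\epsilon$-good fixed mixture. This is a valid $r$-stage schedule. ∎

### A.6 Proof of Theorem 3.5

**Step 1: Smoothing with few queries.** Take $\Psi$ as in Lemma A.4, and extend it to $\mathbb R^m$ by clipping its argument. We may assume $\epsilon_0<1$. We use a smooth version of interpolation on the Kuhn triangulation.

Let $s=\epsilon_0/(2\lambda_0)$. For $p\in\mathbb Z^m$, put $t_0=0$ and $t_a=y_a/s-p_a$ for $a\in[m]$. Define
$$\psi_p(y)=\prod_{a,b=0}^m\sigma\big((m+1)(1-t_a+t_b)\big),\qquad\tilde\Psi(y)=\frac{\sum_p\psi_p(y)\Psi(sp)}{\sum_p\psi_p(y)}.$$
The function $\psi_p$ and its first two derivatives vanish at $y$ unless $\{t_0,\dots,t_m\}$ has diameter below 1. At most $m+1$ points $p$ meet this condition. Indeed, the $t_a$ are fixed modulo 1, so naming the smallest one determines them all.

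The $m+1$ residues leave a gap of at least $1/(m+1)$ on the circle. Cutting the circle at that gap gives a point $p$ with $\psi_p(y)=1$. The denominator is therefore at least 1.

It follows that $\tilde\Psi$ is $C^2$, with first and second derivatives bounded by $\mathrm{poly}(m)$. It takes values in $[-1,1]^m$ and is within $\lambda_0s=\epsilon_0/2$ of $\Psi$. Its value and Jacobian at a point cost at most $m+1$ queries to $\Psi$.

**Step 2: Simulating the tuner.** Let $g(y)=y-\tilde\Psi(y)$ and $\zeta=\epsilon_0/2$. At a $\zeta$-equilibrium $v$, the inequality $g_i(v)>\zeta$ would force $v_i\le-1+\zeta$, and hence $g_i(v)\le\zeta$. The other sign is symmetric. So $\|g(v)\|_\infty\le\zeta$, and $\|\Psi(v)-v\|_\infty\le\epsilon_0$.

Apply Proposition A.5 with $K=2$ and $\Lambda=\mathrm{poly}(m)$. This gives $N\le m^{O(4^r)}$. A tuner making $n$ oracle calls can be simulated with $nk(m+1)$ queries to $\Psi$, and $2r$ more queries check the decoded points. By Lemma A.4,
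$$nk(m+1)+2r\ge2^{c_0m}.$$
Since $r\le\frac14\log_2m$, we have $k=2^{O(\log^2m)}$. Hence $n\ge2^{c_0m/2}$ for all large $m$. ∎
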